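# An H-Theorem for the Stop-Gradient Training of Reversibility-Based Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang and Zhang train a sampler by penalizing the Maximum Mean Discrepancy (MMD) between a pair of consecutive Markov states and its time reversal. They detach the Markov step and view the resulting update as an approximate gradient. We ask what this update actually descends. For small proposal scale $\sigma$ it has order $\sigma^2$, while the true gradient has order $\sigma^4$, and its leading term is Stein variational gradient descent. Our main result holds at a fixed small $\sigma$. For smooth potentials with bounded derivatives, Gaussian proposals, a smooth acceptance rule such as Barker's, and Matérn-type kernels, the detached update strictly decreases the relative entropy to the target. Its mean-field flow therefore converges from every initial law of finite entropy. With $N$ particles and a constant learning rate, it reaches time-averaged squared kernel Stein discrepancy $O(1/N)$ in $N$ iterations, using only energy differences. Three examples complement the theorem. The exact gradient can drive all mass to the top of an energy barrier, the Metropolis rule breaks the entropy inequality, and uniform proposals create spurious equilibria.

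***Keywords:*** detailed balance; stop-gradient; relative entropy; Stein variational gradient descent

***Mathematics Subject Classification:*** 65C05; 65C35; 68T07

## 1 Introduction

Many sampling problems in physics and statistics give access to a law $\pi\propto e^{-V}$ only through differences of the energy $V$. The accept–reject chains of Metropolis et al. [1] and Barker [2] need nothing more, because they rest on detailed balance.

Li, Wang and Zhang [3] turn detailed balance into a training objective. They draw $X$ from a generator, run a few steps of the chain to obtain $Y$, and minimize
$$\mathcal L=\mathrm{MMD}^2\big(\mathrm{Law}(X,Y),\mathrm{Law}(Y,X)\big).$$
Since acceptance cannot be backpropagated, they differentiate through $X$ alone. They prove that a vanishing loss implies weak convergence under tightness and positivity assumptions. For the training itself, they note that $\pi$ is stationary, argue heuristically that the omitted term is small for local proposals, and leave the dynamics open.

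Detached updates need not be gradients, as is known for contrastive divergence [4] and drifting models [5]. A much fuller theory exists for Stein variational gradient descent (SVGD) [6], which dissipates relative entropy [7, 8]. Banerjee, Balasubramanian and Ghosal [9] used the entropy of the joint particle law to bound its squared kernel Stein discrepancy (KSD) by $O(1/N)$. Their method has since been sharpened [10] and applied to drifting models [11]. SVGD needs $\nabla V$. The gradient-free version of Han and Liu [12] replaces it by a surrogate density and importance weights, and is exactly SVGD with a reweighted kernel. In both cases the entropy production is a squared norm by construction. For the update of [3] it is an inner product of two different quantities and has no evident sign.

In this paper we ask what the stop-gradient descends, and whether removing it would help. We obtain the following answers.

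- **It does not approximate the gradient.** The omitted term cancels the retained one to leading order. The retained term is an SVGD field (Theorem 4.1).
- **It satisfies an exact H-theorem.** Relative entropy is a strict Lyapunov function for every fixed $\sigma\le\sigma_0$, which gives global convergence (Theorems 4.2 and 4.3). The threshold depends on $V$ only through bounds on its derivatives, so no spectral gap or barrier height enters.
- **The stochastic algorithm has no step-size bias.** It attains the $O(1/N)$ bound in $N$ iterations without evaluating $\nabla V$ (Theorem 4.4). The corresponding SVGD bounds [9, 10] use gradients and at least $N^2$ iterations, though they allow more general potentials.
- **The design choices matter.** Under the same hypotheses, the exact gradient flow can converge to a point mass. The H-theorem fails for the Metropolis rule and for uniform proposals (Section 5).

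The convergence theorems concern continuous state spaces and nonparametric generators, in which the sample positions are the parameters.

Section 2 fixes the assumptions, and Section 3 defines the dynamics. Section 4 proves the theorems, Section 5 gives the examples, and Section 6 lists what remains open. Two auxiliary lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 Target, Chain and Kernel

Let $\mathcal X$ be $\mathbb R^d$ or the torus $\mathbb T^d$, a product of unit circles. On the torus, integrals over frequencies mean sums over the integer lattice. We write $\hat F(\xi)=\int e^{-i\xi\cdot x}F(dx)$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Throughout we assume:

**(V)** $\pi=e^{-V}$ is a probability density, $V$ is smooth, and each derivative of $V$ of order at least one is bounded.

This covers every smooth positive density on the torus. On $\mathbb R^d$ it allows many modes and exponential or heavier tails, but not Gaussian tails.

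Fix $\sigma\in(0,1]$. One step of the chain proposes $x+\sigma u$, with $u\sim N(0,I)$, and accepts with probability $\alpha_q(V(x)-V(x+\sigma u))$, where
$$\alpha_q(r)=(1+e^{-qr})^{-1/q}\quad(1\le q<\infty),\qquad \alpha_\infty(r)=\min(1,e^r).$$
Barker's rule is $q=1$, and the Metropolis rule is $q=\infty$. Detailed balance holds because $\alpha_q(r)=e^r\alpha_q(-r)$.

Fix the number of steps $m\ge1$, and put $\bar\alpha=\alpha_q(0)$ and $c_0=m\bar\alpha$. Let $\omega$ record the $m$ increments $u_j$ and which of them are accepted. The final state is $Y=x+\sigma U$, where $U$ is the sum of the accepted increments.

Given $x$, the density of $\omega$ is $g(\omega)\rho(x,\omega)$. Here $g$ is the Gaussian density of the increments, and $\rho$ is a product of acceptance and rejection probabilities. Let $\rho_0$ be the value of $\rho$ at $\sigma=0$. Then
$$|\rho-\rho_0|+\mathrm{Lip}_x\,\rho\le C\sigma\textstyle\sum_j|u_j|.\tag{2.1}$$

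For pairs $z=(x,y)$, put $\tau z=(y,x)$. We always assume:

**(K)** $k(z,z')=k_0(z-z')=\int\kappa(\zeta)e^{i\zeta\cdot(z-z')}d\zeta$, where $\kappa\ge0$ is even and $\tau$-invariant, and $\int\kappa\langle\zeta\rangle^6d\zeta<\infty$.

The Gaussian and inverse multiquadric kernels of [3] satisfy (K). The main theorem also needs:

**(K$_s$)** $\kappa\asymp\langle\zeta\rangle^{-2s}$ for some $s>d+3$.

Examples are Matérn kernels of smoothness greater than 3, with or without added Gaussian kernels.

Outside Section 5, the constants $c,C,\sigma_0,\gamma_0>0$ depend only on $d,m,q,\kappa$ and on bounds for $\nabla V$ and finitely many of its derivatives.

### 2.2 Stein Discrepancies

Let $\mathcal Sv=\nabla\cdot v-\nabla V\cdot v$ and $J_\mu=\nabla\mu+\mu\nabla V$, so that $\int\mathcal Sv\,d\mu=-\langle J_\mu,v\rangle$. For a matrix-valued kernel $K$, the SVGD field and the KSD are [6, 13]
$$v^K_\mu(x)=\int\big[\nabla_{x'}\cdot K(x-x')-K(x-x')\nabla V(x')\big]d\mu(x'),\qquad \mathrm{KSD}_K^2(\mu)=\int\mathcal Sv^K_\mu\,d\mu .$$
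For the scalar Matérn kernel of Sobolev order $s$ this becomes
$$\mathrm{KSD}_s^2(\mu)=\int\langle\xi\rangle^{-2s}|\hat J_\mu(\xi)|^2d\xi .$$
Since $|\hat J_\mu|\le C\langle\xi\rangle$, this quantity is weakly continuous on probability measures. It vanishes only if $\nabla(e^V\mu)=0$, that is, if $\mu=\pi$.

## 3 The Stop-Gradient Dynamics

### 3.1 The Surrogate and Exact Velocity Fields

Let $\mathcal H$ be the subspace of antisymmetric functions, $\phi\circ\tau=-\phi$, in the reproducing kernel Hilbert space of $k$. Denote its norm by $\|\cdot\|$. By (K), $\|\phi\|_{C^3_b}\le C\|\phi\|$. Define
$$T\phi(x)=\mathbb E_x\phi(x,Y),\qquad R\phi(x)=-\mathbb E_x\nabla_1\phi(x,Y),\qquad \Gamma\phi(x)=-\nabla_1\phi(x,x).$$

Put $\Psi(z)=k(z,\cdot)-k(\tau z,\cdot)\in\mathcal H$. The witness function of the loss is $W_\mu=\int\mathbb E_x\Psi(x,Y)\,d\mu(x)$. It is linear in $\mu$, and
$$\mathcal L(\mu)=\|W_\mu\|^2,\qquad \langle W_\mu,\phi\rangle=2\int T\phi\,d\mu,\qquad W_\pi=0.\tag{3.1}$$

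Suppose the generator output $X=G_\theta(Z)$ has density $\mu$. By antisymmetry, the surrogate gradient of [3, Section 4.2] and the exact gradient are
$$\hat g_\infty=-4\,\mathbb E[\partial_\theta G_\theta\cdot v_\mu(X)],\qquad \nabla_\theta\mathcal L=-4\,\mathbb E[\partial_\theta G_\theta\cdot v^{\rm ex}_\mu(X)],$$
where
$$v_\mu=RW_\mu,\qquad v_\mu^{\rm ex}=-\nabla TW_\mu .$$

### 3.2 Mean-Field Flow and Entropy Production

When every sample is free to follow the surrogate, its law solves
$$\partial_t\mu_t+\nabla\cdot(\mu_tv_{\mu_t})=0.\tag{3.2}$$
By (2.1), the interaction $(x,x')\mapsto v_{\delta_{x'}}(x)$ is bounded and Lipschitz. Picard iteration therefore gives a unique global solution, transported by bi-Lipschitz maps.

Along almost every characteristic, Liouville's formula gives $\frac d{dt}\log(\mu_t/\pi)=-\mathcal Sv_{\mu_t}$. Hence, if $\mathrm{KL}(\mu_0\|\pi)<\infty$,
$$\mathrm{KL}(\mu_t\|\pi)=\mathrm{KL}(\mu_0\|\pi)-\int_0^t\mathcal D(\mu_r)\,dr,\qquad \mathcal D(\mu):=\int\mathcal Sv_\mu\,d\mu.\tag{3.3}$$
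The entropy production $\mathcal D$ is exactly a quadratic form in $\mu$. A single linear estimate can thus control the nonlinear flow far from equilibrium.

### 3.3 Training Algorithm

With $N$ positions as parameters and plain gradient steps, the method of [3] reads as follows.

**Algorithm 1.** Draw $X_1,\dots,X_N$ independently from $\mu_0$, and repeat:

1. Run independent $m$-step chains from each $X_i$ to obtain $Y_i$.
2. Form $W^N=\frac1N\sum_j\Psi(X_j,Y_j)$.
3. Replace every $X_i$ by $X_i-\gamma\nabla_1W^N(X_i,Y_i)$.

The empirical loss of [3] is $\|W^N\|^2$. Its gradient in $X_i$, with all $Y_j$ detached, is $\frac4N\nabla_1W^N(X_i,Y_i)$. We write $\mu^N_n$ for the empirical measure after $n$ iterations.

## 4 Theoretical Analysis

For $\zeta=(\xi_1,\xi_2)$, we use the notation
$$\xi=\xi_1+\xi_2,\qquad \xi^-=\xi_1-\xi_2,\qquad \phi_\zeta(z)=e^{-i\zeta\cdot z}-e^{-i\zeta\cdot\tau z}.$$
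The reproducing kernel of $\mathcal H$ is $\frac14\int\kappa\,\overline{\phi_\zeta(z)}\phi_\zeta(z')\,d\zeta$, and $\Gamma\phi_\zeta(x)=i\xi^-e^{-i\xi\cdot x}$.

### 4.1 The Small-Step Limit

This subsection allows all $q\le\infty$ and needs only (K). The first estimate below is the usual passage from an exchangeable pair to a Stein operator [14].

**Lemma 4.1.** *For $\phi\in\mathcal H$ with $\|\phi\|\le1$,*
$$\big\|T\phi-\tfrac12c_0\sigma^2\mathcal S\Gamma\phi\big\|_\infty\le C\sigma^3,\qquad \|R\phi-\Gamma\phi\|_{W^{1,\infty}}\le C\sigma,\qquad \mathrm{Lip}(T\phi)\le C\sigma^2 .$$

*Proof.* We have $\alpha_q(r)-\alpha_q(-r)=(e^r-1)\alpha_q(-r)=\bar\alpha r+O(r^2)$. Symmetrizing in $u$ shows that one step contributes $-\frac12\bar\alpha\sigma\nabla V+O(\sigma^2)$ to the mean of $U$. Summing over the steps and using (2.1),
$$\mathbb E_xU=-\tfrac12c_0\sigma\nabla V(x)+O(\sigma^2),\qquad \mathbb E_xUU^\top=c_0I+O(\sigma).$$
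Expansion at the midpoint and antisymmetry give
$$\phi(x,x+\sigma U)=\sigma U\cdot\Gamma\phi(x+\sigma U/2)+O(\sigma^3|U|^3).$$
Taking expectations proves the first bound.

For fixed $\omega$, the function $\nabla_1\phi(x,x+\sigma U)-\nabla_1\phi(x,x)$ is $O(\sigma|U|)$ in $C^1_b$. With (2.1), this proves the second bound.

For the third, differentiate $T\phi=\int g\rho\,\phi(x,x+\sigma U)\,d\omega$. The term containing $\nabla_x\rho$ is $O(\sigma^2)$, since $\phi$ vanishes on the diagonal. The other term is $\mathbb E_x(\nabla_1+\nabla_2)\phi(x,Y)$. Its integrand also vanishes on the diagonal, so it is $O(\sigma|\mathbb E_xU|+\sigma^2)=O(\sigma^2)$. ∎

**Theorem 4.1.** *Let $K(x)=\frac14\int\kappa(\zeta)\,\xi^-(\xi^-)^\top e^{i\xi\cdot x}d\zeta$. For every probability measure $\mu$,*
$$\|v_\mu-c_0\sigma^2v^K_\mu\|_{W^{1,\infty}}\le C\sigma^3,\qquad \|v^{\rm ex}_\mu\|_\infty\le C\sigma^4 .$$
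*Along (3.2),*
$$\frac1t\int_0^t\mathrm{KSD}_K^2(\mu_r)\,dr\le\frac{2\,\mathrm{KL}(\mu_0\|\pi)}{c_0\sigma^2t}+C\sigma^2.\tag{4.1}$$

*Proof.* Define $W^0_\mu\in\mathcal H$ by $\langle W_\mu^0,\phi\rangle=\int\mathcal S\Gamma\phi\,d\mu$. Applying $\Gamma$ to both arguments of the reproducing kernel of $\mathcal H$ gives $K$. Hence $\Gamma W^0_\mu=v^K_\mu$ and $\|W_\mu^0\|=\mathrm{KSD}_K(\mu)\le C$. By (3.1) and Lemma 4.1,
$$\|W_\mu-c_0\sigma^2W^0_\mu\|\le C\sigma^3.\tag{4.2}$$
The two bounds on the fields now follow from Lemma 4.1. If $\mu$ has a density, we also get
$$\mathcal D(\mu)=\langle W^0_\mu,W_\mu\rangle+O(\sigma\|W_\mu\|)\ge c_0\sigma^2\big(\tfrac12\|W^0_\mu\|^2-C\sigma^2\big).$$
Inserting this in (3.3) gives (4.1). ∎

For $k_0(z)=e^{-|z|^2/(2b^2)}$ on $\mathbb R^{2d}$, one finds $K(x)=\frac1{2b^2}e^{-|x|^2/b^2}I$. For any differentiable generator, the leading term of $\hat g_\infty$ is thus the amortized SVGD update of [15].

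### 4.2 The Entropy Inequality at a Fixed Step Size

The expansion above cannot remove the error $C\sigma^2$ in (4.1). At frequencies above $1/\sigma$, a Markov step is no longer close to a differential operator. We treat all frequencies together and express every error through the current $J_\mu$, which avoids any Poincaré inequality.

For the rest of Section 4, assume (K$_s$) and $q<\infty$. Put
$$\psi(r)=(1-\bar\alpha+\bar\alpha e^{-r/2})^m,\qquad \ell=-\psi'.$$
Then $\psi(\infty)>0$, the function $\ell$ is decreasing, and $0<\ell(r)\le me^{-r/2}$.

Given $x$, the law of $U$ consists of an atom at $0$ and a density $p(x,u)$. Detailed balance reads
$$\pi(x)p(x,u)=\pi(x+\sigma u)p(x+\sigma u,-u).\tag{4.3}$$
On the torus this follows by lifting the chain to $\mathbb R^d$. For $t\in[0,1]$, set
$$b_t(x,u)=e^{V(x)-V(x-t\sigma u)}p(x-t\sigma u,u).$$
Then $b_0=p$, and (4.3) gives $b_t(x,u)=b_{1-t}(x,-u)$. The next two lemmas are proved in Appendix A.

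**Lemma 4.2.** *We have $b_t(x,u)=p_0(u)+\sigma r_t(x,u)$, where $\hat p_0(\eta)=\psi(|\eta|^2)-\psi(\infty)$. The remainder $r_t$ and each of its derivatives in $(t,x,u)$ are $O(e^{-c|u|^2})$, uniformly in $t,x,\sigma$.*

Taking Fourier transforms in $u$, we obtain
$$\Phi(x,\eta):=\mathbb E_xe^{-i\eta\cdot U}=\psi(|\eta|^2)+\sigma\big(\hat r_0(x,\eta)-\hat r_0(x,0)\big).\tag{4.4}$$

Call $S(x,\eta,t)$ a *symbol* if it and each of its derivatives decay faster than every power of $\langle\eta\rangle$, uniformly in $x,t,\sigma$. The $u$-transforms of $r_t$, $ur_t$ and $ub_t$ are symbols. Define the weight
$$w(\xi)=\langle\xi\rangle^{d+2-2s}\langle\sigma\xi\rangle^{-d-2}\ \ge\ \langle\xi\rangle^{-2s}.$$

**Lemma 4.3.** *Let $\tilde w$ be $w$ or $\langle\xi\rangle^2w$, and let $F$ be a Schwartz function. Uniformly in $\sigma$:*

1. *$\int\tilde w|\widehat{fF}|^2\le C\|f\|_{C^n_b}^2\int\tilde w|\hat F|^2$ for some $n=n(d,s)$.*
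2. *For a symbol $S$, the function $F^*(\xi)=\sup_{\eta,t}\langle\eta\rangle^{d+1}\big|\int e^{-i\xi\cdot x}S(x,\eta,t)F(x)\,dx\big|$ satisfies $\int\tilde w(F^*)^2\le C_S\int\tilde w|\hat F|^2$.*

**Theorem 4.2 (H-theorem).** *Assume (V), (K$_s$) and $q<\infty$. There is $\sigma_0>0$ such that, for all $\sigma\le\sigma_0$ and all probability measures $\mu$,*
$$\mathcal D(\mu)\ge c\,\sigma^2\big(\mathrm{KSD}_s^2(\mu)+\sigma^{-4}\mathcal L(\mu)\big).$$

*Proof.* Both $\mathcal D$ and $\mathcal L$ integrate bounded continuous functions against $\mu\otimes\mu$. By weak continuity, we may assume that $\mu$ has a smooth, compactly supported density. Write $J=J_\mu$ and
$$A(\zeta)=\int\mathbb E_x\phi_\zeta(x,Y)\,d\mu(x),\qquad B(\zeta)=\int J(x)\cdot\mathbb E_x\nabla_1\phi_\zeta(x,Y)\,dx .$$
Since $W_\mu=\frac12\int\kappa\bar A\phi_\zeta\,d\zeta$,
$$\mathcal D=\tfrac12\int\kappa\,\bar AB\,d\zeta,\qquad \mathcal L=\int\kappa|A|^2d\zeta.\tag{4.5}$$
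We show that $A$ and $B$ are positive multiples of the same quantity, up to errors that can be absorbed.

Below, $\hat J$ is always evaluated at $\xi$. The letter $h$ denotes a function $h(\xi)\ge|\hat J(\xi)|$ with
$$\int wh^2\,d\xi\le C\int w|\hat J|^2\,d\xi.\tag{4.6}$$
We enlarge $h$ finitely many times, each time using Lemma 4.3 to preserve (4.6).

**Step 1: $J$ is a gradient up to a smoother term.** The definition of $J$ gives
$$\partial_iJ_j-\partial_jJ_i=J_i\partial_jV-J_j\partial_iV.$$
Thus $|\xi_{(i)}\hat J_j-\xi_{(j)}\hat J_i|\le h$, where $\xi_{(i)}$ are the coordinates of $\xi$. Define Schwartz functions $a$ and $J'$ by
$$\hat a=-i\langle\xi\rangle^{-2}\xi\cdot\hat J,\qquad J'=J-\nabla a-a\nabla V.$$
We have
$$\langle\xi\rangle^2(\hat J-i\xi\hat a)_j=\hat J_j+\sum_i\xi_{(i)}\big(\xi_{(i)}\hat J_j-\xi_{(j)}\hat J_i\big).$$
Applying Lemma 4.3(1) to $a\nabla V$ as well, we obtain
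$$|\hat a|+|\hat J-i\xi\hat a|+|\hat J'|\le h/\langle\xi\rangle.\tag{4.7}$$

**Step 2: a positive multiplier.** Put $\psi_j=\psi(\sigma^2|\xi_j|^2)$ and $\eta_t=\sigma(\xi_2-t\xi)$, so that $\eta_0=\sigma\xi_2$ and $\eta_1=-\sigma\xi_1$. Define
$$L=\int_0^1\ell\big(\sigma^2t|\xi_1|^2+\sigma^2(1-t)|\xi_2|^2\big)dt,\qquad \Theta=\langle\eta_0\rangle^{-d-1}+\langle\eta_1\rangle^{-d-1}+\int_0^1\langle\eta_t\rangle^{-d-1}dt .$$
Then
$$\psi_2-\psi_1=\sigma^2L\,\xi\cdot\xi^-,\qquad 0<L\le C\langle\sigma\zeta\rangle^{-2}\Theta,\qquad L\ge c\langle\sigma\zeta\rangle^{-2}\ \text{ if }\sigma|\xi_2|\le1.\tag{4.8}$$
For the upper bound, assume by symmetry that $|\xi_2|\le|\xi_1|$, and use
$$L\le \frac{Ce^{-\sigma^2|\xi_2|^2/2}}{1+\sigma^2(|\xi_1|^2-|\xi_2|^2)}.$$
For the lower bound, restrict the integral to $t\le\langle\sigma\zeta\rangle^{-2}$, where the argument of $\ell$ is at most 2.

**Step 3: the factor $B$.** By definition,
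$$B=-i\int e^{-i\xi\cdot x}J(x)\cdot\big[\xi_1\Phi(x,\sigma\xi_2)-\xi_2\Phi(x,\sigma\xi_1)\big]dx .$$
By (4.4), this equals $-i\hat J\cdot(\xi_1\psi_2-\xi_2\psi_1)+O(\sigma|\zeta|h)$. Moreover,
$$\xi_1\psi_2-\xi_2\psi_1=\tfrac12(\psi_1+\psi_2)\xi^-+\tfrac12\sigma^2L(\xi\cdot\xi^-)\xi .$$
The expression $(\xi\cdot\xi^-)(\xi\cdot\hat J)-|\xi|^2\xi^-\cdot\hat J$ vanishes when $\hat J$ is replaced by $i\xi\hat a$. By (4.7), it is therefore $O(|\xi||\zeta|h)$. Since $\sigma|\xi|L\le C$,
$$B=-i\beta\,\xi^-\cdot\hat J+O(\sigma\langle\zeta\rangle h),\qquad \beta=\tfrac12(\psi_1+\psi_2+\sigma^2|\xi|^2L)\in[c,C].\tag{4.9}$$

**Step 4: the factor $A$.** We claim that
$$A=-i\sigma^2L\,\xi^-\cdot\hat J+O(\sigma^3E),\qquad E=\frac{\langle\zeta\rangle^2\,\Theta\,h}{\langle\xi\rangle\langle\sigma\xi\rangle^2}.\tag{4.10}$$
For a vector field $F$, define
$$\mathcal A[F]=-\sigma\int_0^1\!\!\iint e^{-i\xi\cdot x-i\eta_t\cdot u}\,b_t(x,u)\,u\cdot F(x)\,du\,dx\,dt .$$
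For every Schwartz function $\varphi$,
$$\mathcal A[\nabla\varphi+\varphi\nabla V]=\int e^{-i\xi\cdot x}\varphi(x)\big[\Phi(x,\sigma\xi_2)-\Phi(x,\sigma\xi_1)\big]dx.\tag{4.11}$$
To see this, put $f=\varphi/\pi$ and $y=x+\sigma u$. By (4.3), the right side equals
$$\iint\pi(x)p(x,u)\,(f(x)-f(y))\,e^{-i\xi_1\cdot x-i\xi_2\cdot y}\,du\,dx.$$
Now write $f(x)-f(y)=-\sigma\int_0^1u\cdot\nabla f(x+t\sigma u)\,dt$ and translate $x$. This proves (4.11). Taking $\varphi=\mu$ gives $A=\mathcal A[J]$.

*Suppose $\sigma|\xi|>1$.* Split $J=(\nabla a+a\nabla V)+J'$. Apply (4.11) and (4.4) to the first part, and the definition of $\mathcal A$ to the second. Lemma 4.3(2), with $\tilde w=\langle\xi\rangle^2w$, and (4.7) give
$$A=(\psi_2-\psi_1)\hat a+O(\sigma\Theta h/\langle\xi\rangle).$$
By (4.8), the main term is $-i\sigma^2L\,\xi^-\cdot(i\xi\hat a)$. Replacing $i\xi\hat a$ by $\hat J$ costs an error of the same size, because $\sigma|\zeta|L\le C\Theta$. In this range $\langle\sigma\xi\rangle^2\le C\sigma^2\langle\zeta\rangle^2$, so (4.10) follows.

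*Suppose $\sigma|\xi|\le1$.* Then $\langle\eta_t\rangle\asymp\langle\sigma\zeta\rangle$, and $\Theta\asymp1$ when $\sigma|\zeta|\le1$. Insert $b_t=p_0+\sigma r_t$ in $\mathcal A[J]$.

The remainder involves the symbol $S(x,\eta,t)=\int ur_t(x,u)e^{-i\eta\cdot u}du$, and it is $O(\sigma^2\Theta h)$. The symmetry $r_t(x,u)=r_{1-t}(x,-u)$ gives $\int_0^1S(x,0,t)\,dt=0$. Applying Lemma 4.3(2) to $\nabla_\eta S$ shows that the remainder is also $O(\sigma^3|\zeta|h)$. Using the first bound for $\sigma|\zeta|>1$ and the second otherwise, we find that it is $O(\sigma^3|\zeta|\Theta h)=O(\sigma^3E)$.

Since $\int up_0e^{-i\eta\cdot u}du=-2i\ell(|\eta|^2)\eta$, the contribution of $p_0$ is $-i\sigma^2\Lambda\cdot\hat J$, where
$$\Lambda=2\int_0^1\ell(|\eta_t|^2)(t\xi-\xi_2)\,dt.$$
We have $\sigma^2\Lambda\cdot\xi=\int_0^1\ell(|\eta_t|^2)\frac d{dt}|\eta_t|^2dt=\psi_2-\psi_1$. Hence $\Lambda-L\xi^-$ is orthogonal to $\xi$.

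Both $\Lambda$ and $L\xi^-$ are $O(|\zeta|\Theta)$, and both equal $\ell(0)\xi^-+O(\sigma^2|\zeta|^3)$. It follows that $|\Lambda-L\xi^-|\le C\sigma|\zeta|^2\Theta$. By (4.7),
$$(\Lambda-L\xi^-)\cdot\hat J=(\Lambda-L\xi^-)\cdot(\hat J-i\xi\hat a)=O(\sigma E).$$
This completes the proof of (4.10).

**Step 5: integration.** The main term of (4.10) is $O(\sigma^2E)$, and $|B|\le C\langle\zeta\rangle h$. Therefore
$$\bar AB=\sigma^2L\beta|\xi^-\cdot\hat J|^2+O(\sigma^3\langle\zeta\rangle Eh),\qquad |A|^2\le C\sigma^4E^2.\tag{4.12}$$

Fix $\xi$ and integrate over $\xi_2$. Put $\varrho=\min(\langle\xi\rangle,1/\sigma)\ge1$, so that $w\asymp\langle\xi\rangle^{2-2s}\langle\sigma\xi\rangle^{-2}\varrho^d$. We have $\langle\zeta\rangle\asymp\langle\xi\rangle+|\xi_2|$, $\Theta\le3$ and $\int\Theta\,d\xi_2\le C\sigma^{-d}$. For $j=3,4$, these facts give
$$\int\kappa\langle\zeta\rangle^j\Theta\,d\xi_2\le C\langle\xi\rangle^{j-2s}\varrho^d.$$
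Consequently
$$\int\kappa\,(\langle\zeta\rangle Eh+E^2)\,d\xi_2\le Cwh^2.\tag{4.13}$$

The main term of $\bar AB$ is nonnegative, so we may restrict it to $|\xi_2|\le\varrho$. On this ball, $\kappa L\beta\ge c\langle\xi\rangle^{-2s}\langle\sigma\xi\rangle^{-2}$. Since $\xi^-=\xi-2\xi_2$, the symmetries of the ball, or of its lattice points, give
$$\int_{|\xi_2|\le\varrho}|\xi^-\cdot\hat J|^2d\xi_2\ge c\varrho^d\big(|\xi\cdot\hat J|^2+\varrho^2|\hat J|^2\big).$$
If $\varrho=\langle\xi\rangle$, the bracket is at least $\langle\xi\rangle^2|\hat J|^2$. Otherwise $\langle\xi\rangle>1/\sigma$, and (4.7) gives $|\hat J|\le|\xi\cdot\hat J|/\langle\xi\rangle+\sigma h$. In both cases,
$$\int\kappa L\beta|\xi^-\cdot\hat J|^2d\xi_2\ge w\,(c|\hat J|^2-C\sigma^2h^2).$$

Combining this with (4.5), (4.6), (4.12) and (4.13), we get
$$\mathcal D\ge\sigma^2(c-C\sigma)\int w|\hat J|^2,\qquad \mathcal L\le C\sigma^4\int w|\hat J|^2 .$$
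Take $\sigma_0\le c/(2C)$, and recall that $w\ge\langle\xi\rangle^{-2s}$. ∎

### 4.3 Global Convergence

**Theorem 4.3.** *Under the assumptions of Theorem 4.2, fix $\sigma\le\sigma_0$.*

1. *If $\mathrm{KL}(\mu_0\|\pi)<\infty$, the solution of (3.2) converges weakly to $\pi$. Its relative entropy is nonincreasing, and*
$$\int_0^\infty\big(\mathrm{KSD}_s^2(\mu_t)+\sigma^{-4}\mathcal L(\mu_t)\big)dt\le C\sigma^{-2}\,\mathrm{KL}(\mu_0\|\pi).$$
2. *If $\mu$ has a density and $v_\mu=0$ holds $\mu$-almost everywhere, then $\mu=\pi$.*

*Proof.* Monotonicity and the integral bound follow from (3.3) and Theorem 4.2. The velocity is bounded, so $|\partial_t\hat J_{\mu_t}|\le C\langle\xi\rangle^2$. Thus $\mathrm{KSD}_s^2(\mu_t)$ is Lipschitz and integrable in $t$, and it tends to zero. The entropy bound makes $(\mu_t)$ tight. Every limit point has zero discrepancy and so equals $\pi$.

For (2), the derivative of $v_\mu$ vanishes Lebesgue-almost everywhere on $\{v_\mu=0\}$. Hence $\mathcal D(\mu)=0$, and Theorem 4.2 applies. ∎

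Part (2) is a converse to the stationarity of $\pi$ noted in [3, Proposition 4.1].

### 4.4 Finitely Many Particles

We adapt the joint-entropy method of [9]. The new difficulty is that acceptance is a discontinuous function of the positions. We include the acceptance pattern in the reference measure, so that only its smooth probability is differentiated.

**Theorem 4.4.** *Under the assumptions of Theorem 4.2, there is $\gamma_0>0$ with the following property. For all $\sigma\le\sigma_0$, $0<\gamma\le\gamma_0$ and $N,M\ge1$, Algorithm 1 satisfies*
$$\frac1M\sum_{n=0}^{M-1}\mathbb E\big[\mathrm{KSD}_s^2(\mu^N_n)+\sigma^{-4}\mathcal L(\mu^N_n)\big]\le C\Big(\frac{\mathrm{KL}(\mu_0\|\pi)}{\gamma\sigma^2M}+\frac1N\Big).$$

*Proof.* Let $H_n$ be the relative entropy of the joint law of the particles with respect to $\pi^{\otimes N}$. We may assume that $H_0=N\,\mathrm{KL}(\mu_0\|\pi)$ is finite. Define the probability density
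$$\Pi(\mathbf x,\boldsymbol\omega)=\prod_i\pi(x_i)g(\omega_i)\rho(x_i,\omega_i).$$
The joint law of the current positions and the next moves has entropy $H_n$ relative to $\Pi$.

For $q<\infty$, both $\log\alpha_q$ and $\log(1-\alpha_q)$ have bounded first and second derivatives. Hence the block-diagonal Hessian $\nabla_{\mathbf x}^2\log\Pi$ has norm at most $C$.

For fixed $\boldsymbol\omega$, the update is $\mathbf x\mapsto\mathbf x+\gamma F$, with $F_i=-\nabla_1W^N(x_i,x_i+\sigma U_i)$. The maps $\Psi$ and $(\nabla_1+\nabla_2)\Psi$ are bounded and Lipschitz into $\mathcal H$, and they vanish on the diagonal. So $DF$ is the sum of two matrices. The first is block diagonal with blocks $O(\|W^N\|)$. The second has $(i,j)$ block $O(N^{-1}\min(1,\sigma|U_j|))$. It follows that
$$\|DF\|_{\rm op}\le C,\qquad |F|^2+\|DF\|_{\rm HS}^2\le CN\|W^N\|^2+\frac{C\sigma^2}N\sum_j|U_j|^2 .$$
Conditional independence also gives $\mathbb E[\|W^N\|^2\mid\mathbf x]\le\mathcal L(\mu^N_n)+C\sigma^2/N$.

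Choose $\gamma_0$ so that $\gamma\|DF\|_{\rm op}\le\frac12$. The update is then a diffeomorphism for each $\boldsymbol\omega$, and
$$-\log\det(I+\gamma DF)\le-\gamma\nabla\cdot F+\gamma^2\|DF\|_{\rm HS}^2.$$
Change variables, and then discard $\boldsymbol\omega$, which can only lower relative entropy. This yields
$$\begin{aligned}H_{n+1}&\le H_n+\mathbb E\Big[\log\frac{\Pi(\mathbf x,\boldsymbol\omega)}{\Pi(\mathbf x+\gamma F,\boldsymbol\omega)}-\log\det(I+\gamma DF)\Big]\\&\le H_n-\gamma\,\mathbb E\big[\Pi^{-1}\nabla_{\mathbf x}\cdot(\Pi F)\big]+C\gamma^2\big(N\,\mathbb E\mathcal L(\mu^N_n)+\sigma^2\big).\end{aligned}\tag{4.14}$$

Integration over $\boldsymbol\omega$ commutes with the divergence. Thus the conditional mean of $\Pi^{-1}\nabla_{\mathbf x}\cdot(\Pi F)$ given $\mathbf x$ is $\sum_i\mathcal S_{x_i}\bar F_i$, where
$$\bar F_i=\frac1N\sum_{j\ne i}v_{\delta_{x_j}}(x_i)+\frac1Nf(x_i),\qquad f(x)=\mathbb E_x\nabla_1k_0(-\sigma U,\sigma U).$$
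Since $\nabla k_0(0)=0$ and $\mathbb E_xU=O(\sigma)$, we have $f=O(\sigma^2)$. By (2.1), also $\nabla f=O(\sigma^2)$. Theorem 4.1 gives $\|v_{\delta_x}\|_{C_b^1}\le C\sigma^2$. Restoring the terms $j=i$, we obtain
$$\sum_i\mathcal S_{x_i}\bar F_i=N\mathcal D(\mu^N_n)+O(\sigma^2).$$

Theorem 4.2 holds for empirical measures and gives $\mathcal L\le C\mathcal D$. After decreasing $\gamma_0$, (4.14) becomes
$$H_{n+1}\le H_n-\tfrac12\gamma N\,\mathbb E\mathcal D(\mu_n^N)+C\gamma\sigma^2.$$
Sum over $n$, use $H_M\ge0$, and apply Theorem 4.2 again. ∎

With $M=N$, the bound is $O(1/N)$. Neither the proposal scale nor the learning rate has to tend to zero.

## 5 Three Examples

In this section $d=m=1$. Each example changes one ingredient of Theorem 4.3.

### 5.1 Exact Gradient: Collapse onto a Barrier

By (4.2), the exact gradient flow is a perturbation of KSD descent, whose spurious minima were found by Korba et al. [16]. The same defect appears at positive $\sigma$.

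**Proposition 5.1.** *Assume $q<\infty$ and (K$_s$) with $s>6$. Let $V$ be even, with*
$$V''(0)<\frac{K^{(4)}(0)}{2K''(0)}\quad(<0).$$
*For each small $\sigma$ there is $r>0$ such that the flow with velocity $v^{\rm ex}_\mu$ converges to $\delta_0$ from every law supported in $[-r,r]$.*

*Proof.* Put $\Xi(x,x')=TW_{\delta_{x'}}(x)=\frac12\langle W_{\delta_x},W_{\delta_{x'}}\rangle$. This function is $C^3$ and even, so $\nabla\Xi(0,0)=0$. The characteristics therefore solve, in $L^\infty(\mu_0)$,
$$\dot X=-a_1X-a_2\,\mathbb EX+O(\|X\|_\infty^2),$$
where $a_1=\partial_1^2\Xi(0,0)$ and $a_2=\frac12\|\partial_xW_{\delta_x}|_{x=0}\|^2\ge0$.

Here $\mathcal H\subset C_b^5$, and $T\phi(x)=\mathbb E[\alpha_q(V(x)-V(x+\sigma u))\phi(x,x+\sigma u)]$. Taylor's formula in $\sigma$ shows that the first bound of Lemma 4.1 holds in $C^2_b$. Since $\Gamma W^0_{\delta_0}=-K'$, (4.2) gives
$$a_1=\tfrac12c_0^2\sigma^4\big(2V''(0)K''(0)-K^{(4)}(0)+O(\sigma)\big)>0 .$$
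The linear part generates a semigroup of norm at most $3e^{-a_1t}$, whatever $\mu_0$ is. Duhamel's formula then gives $\|X_t\|_\infty\to0$ for small $r$. ∎

Start, for instance, from the uniform law on $[-r,r]$. The exact gradient sends all mass to a local minimum of the target density, while the stop-gradient flow converges to $\pi$.

### 5.2 Metropolis Rule: Entropy Can Increase

**Proposition 5.2.** *Let $\mathcal X=\mathbb R$ and $q=\infty$, and assume (K$_s$). Suppose $V$ has finitely many critical points, all nondegenerate and with distinct values, and at least two local minima. Then for every small $\sigma$ there are smooth positive densities $\mu$, arbitrarily close to $\pi$, with $\mathcal D(\mu)<0$.*

*Proof.* By (V), $V$ tends to infinity. Choose a local minimum $y_0$ that is not global, and a point $x_0$ with $V(x_0)=V(y_0)$ and $V'(x_0)>0$. Put $D\phi(x,y)=\partial_1\phi(x,y)-\partial_1\phi(x,x)$. With $g_\sigma$ the $N(0,\sigma^2)$ density,
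$$R\phi(x)=\Gamma\phi(x)-\int g_\sigma(y-x)\min(1,e^{V(x)-V(y)})\,D\phi(x,y)\,dy .$$
Up to a function with Lipschitz constant $C_\sigma\|\phi\|$, the continuous function $\mathcal SR\phi(x)$ equals
$$-V'(x)\int_{V(y)>V(x)}g_\sigma(y-x)e^{V(x)-V(y)}D\phi(x,y)\,dy .$$
When $x$ moves from $x_0$ to $x_0+\varepsilon$, the domain loses an interval around $y_0$ of length $c\sqrt\varepsilon+O(\varepsilon)$. It also loses a set of measure $O(\varepsilon)$.

Let $\nu_\varepsilon=\varepsilon^{-1/2}(\delta_{x_0+\varepsilon}-\delta_{x_0})$. For fixed $\sigma$ there is then $c_\sigma>0$ such that
$$\int\mathcal SR\phi\,d\nu_\varepsilon=c_\sigma D\phi(x_0,y_0)+O(\sqrt\varepsilon\|\phi\|).$$
Lemma 4.1 gives $\|W_{\nu_\varepsilon}\|=O(\sqrt\varepsilon)$. Viewing $\mathcal D$ as a quadratic form on signed measures, we find for all $t$ and $x'$ that
$$\lim_{\varepsilon\to0}\mathcal D(\delta_{x'}+t\nu_\varepsilon)=\mathcal D(\delta_{x'})+t\,c_\sigma DW_{\delta_{x'}}(x_0,y_0).\tag{5.1}$$

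We next show that the slope is nonzero for some $x'$. Let $\chi\in\mathcal H$ represent the functional $\phi\mapsto D\phi(x_0,y_0)$. By (4.2),
$$DW_{\delta_{x'}}(x_0,y_0)=c_0\sigma^2\mathcal S\Gamma\chi(x')+O(\sigma^3).$$
If $\mathcal S\Gamma\chi\equiv0$, then $\Gamma\chi$ is a bounded multiple of $e^V$, so it is zero. However,
$$\Gamma\chi(x)=\tfrac14\int\kappa\, i\xi^-\,\overline{D\phi_\zeta(x_0,y_0)}\,e^{-i\xi x}\,d\zeta,$$
and for $|\xi|\le1$,
$$i\xi^-\,\overline{D\phi_\zeta(x_0,y_0)}=4\xi_1^2\big(1-\cos\xi_1(x_0-y_0)\big)+O(|\xi|\langle\xi_1\rangle^2).$$
So the Fourier transform of $\Gamma\chi$ has positive real part near zero, a contradiction.

For small $\sigma$, (5.1) therefore yields a signed measure $\nu$ with $\mathcal D(\nu)<0$. The kernel of $\mathcal D$ is continuous, so we may mollify $\nu$ to a $C_c^\infty$ density. Since $W_\pi=0$ and $\int\mathcal Sv\,d\pi=0$ for bounded Lipschitz $v$, we have $\mathcal D(\pi+\varepsilon\nu)=\varepsilon^2\mathcal D(\nu)<0$. Normalize $\pi+\varepsilon\nu$ for small $\varepsilon$. ∎

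### 5.3 Uniform Proposals: Spurious Equilibria

**Proposition 5.3.** *Let $\pi$ be uniform on $\mathbb T^1$, let $q\le\infty$, and take $u$ uniform on $[-1,1]$. Let $\kappa$ be Gaussian, or let $\kappa=\langle\zeta\rangle^{-2s}$ with $s$ large.*

1. *For every small $\sigma$, the target is linearly unstable for (3.2).*
2. *For every large $n$ there is $\sigma_n<16/n$ at which every $\mu=(1+\varepsilon\cos nx)\pi$, with $0<|\varepsilon|\le1$, satisfies $v_\mu\equiv0$ and $\mathcal L(\mu)>0$.*

*Proof.* Now $\Phi(\eta)=1-\bar\alpha+\bar\alpha\sin\eta/\eta$. Put $\Phi_j=\Phi(\sigma\xi_j)$, so that $A=\hat\mu(\xi)(\Phi_2-\Phi_1)$. For the stated $\mu$, this gives
$$v_\mu=\tfrac12\varepsilon\lambda\sin nx,\qquad \lambda=\sum_{\xi_1+\xi_2=n}\kappa\,(\Phi_2-\Phi_1)(\xi_1\Phi_2-\xi_2\Phi_1).$$
Thus $\cos nx$ is an eigenfunction of the linearized flow, with eigenvalue $-n\lambda/2$.

Set $t=\sigma n/2$ and $y=\xi^-/n$. Each summand, divided by $n\kappa$, is a smooth even function of $y$ of at most linear growth. Uniformly for $t\in[1,8]$, Taylor expansion gives
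$$\lambda=-2n\,t\Phi'(t)\big(\Phi(t)-t\Phi'(t)\big)\sum\kappa y^2+O\Big(n\sum\kappa y^4\Big).$$
As $n\to\infty$, the ratio $\sum\kappa y^4/\sum\kappa y^2$ tends to $0$ in the Gaussian case and to $3/(2s-5)$ in the Matérn case. So the first term determines the sign at $t=1$ and near $t=7.65$.

At $t=1$ we have $\Phi'<0<\Phi$, so $\lambda>0$. At $t=7.65$ we have $\sin t/t\approx0.128$ and $\cos t\approx0.203$. Therefore
$$t\Phi'=\bar\alpha\Big(\cos t-\frac{\sin t}t\Big)>0,\qquad \Phi-t\Phi'=1-\bar\alpha+\bar\alpha\Big(\frac{2\sin t}t-\cos t\Big)>0,$$
and $\lambda<0$ near this point.

Choosing $n$ nearest to $15.3/\sigma$ proves (1). For fixed large $n$, continuity gives a zero of $\lambda$ with $1<t<7.65$. Since $A(n,0)\ne0$, the loss is positive there, which proves (2). ∎

At these equilibria, $\hat g_\infty$ vanishes for every generator that produces $\mu$.

## 6 Conclusion

Detaching the Markov step changes the quantity that reversibility training descends. Under the hypotheses of Theorem 4.2 it descends relative entropy, and it converges in cases where the exact gradient does not. Starting from Gaussian kernels and a Gaussian random walk with a small step, two changes secure this guarantee for targets satisfying (V): smooth the acceptance rule, and add a Matérn component to the kernel.

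For the Metropolis rule, or for a purely Gaussian kernel, we prove only the approximate bound (4.1). Proposition 5.2 rules out a general H-theorem for the Metropolis rule, but it does not rule out convergence. We have not tracked the dependence of the constants on the dimension. Gaussian tails, discrete variables and the convergence of finite neural generators also remain open.

## Appendix A. Proofs of the Auxiliary Lemmas

*Proof of Lemma 4.2.* Each argument of $\alpha_q$ in $\rho$ has the form $V(x+\sigma y)-V(x+\sigma y')$, with $y$ and $y'$ linear in the increments. By (V), this argument and each of its derivatives in $(x,u_1,\dots,u_m)$ are $O(\sigma(1+\sum_j|u_j|))$. All derivatives of $\alpha_q$ are bounded. Hence $(\rho-\rho_0)/\sigma$ and its derivatives grow at most polynomially in the increments, uniformly in $x$ and $\sigma$.

For each pattern with at least one acceptance, replace one accepted increment by $U$ as a variable, and integrate out the others against $g$. Summing over patterns gives $p=p_0+\sigma r_0$ with the stated bounds, where
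$$p_0=\sum_{j=1}^m\binom mj\bar\alpha^j(1-\bar\alpha)^{m-j}N(0,jI).$$
This density has the stated Fourier transform. Finally, with $Q=e^{V(x)-V(x-t\sigma u)}$,
$$r_t(x,u)=\sigma^{-1}(Q-1)p_0(u)+Q\,r_0(x-t\sigma u,u).$$
The functions $Q$ and $\sigma^{-1}(Q-1)$, and each of their derivatives, are $O(e^{C|u|})$. The Gaussian factors absorb this growth. ∎

*Proof of Lemma 4.3.* Peetre's inequality gives $\tilde w(\xi)\le C\langle\xi-\xi'\rangle^{2n_0}\tilde w(\xi')$, with $C$ and $n_0$ independent of $\sigma\le1$. For $j\in\mathbb Z^d$, let $\Delta_j$ be the Fourier projection onto $j+[0,1)^d$.

Only frequencies of $f$ in $j-l+[-1,1]^d$ contribute to $\Delta_j(f\Delta_lF)$. Localize $f$ smoothly in frequency to a neighborhood of this cube. Integration by parts bounds the sup norm of the localized function by $C\langle j-l\rangle^{-n}\|f\|_{C_b^n}$. Thus
$$\|\Delta_j(f\Delta_lF)\|_2\le C\langle j-l\rangle^{-n}\|f\|_{C_b^n}\|\Delta_lF\|_2 .$$
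Take $n>n_0+d$. Young's inequality on $\mathbb Z^d$ proves (1).

For (2), fix $\xi$ and apply the Sobolev embedding in $(\eta,t)\in\mathbb R^d\times[0,1]$. It bounds $F^*(\xi)^2$ by a constant times a finite sum of integrals
$$\iint\big|\widehat{S'(\cdot,\eta,t)F}(\xi)\big|^2\,d\eta\,dt,$$
where each $S'$ is a derivative of $\langle\eta\rangle^{d+1}S$, possibly of order zero. Integrate against $\tilde w$ and apply (1). The norms $\|S'(\cdot,\eta,t)\|_{C^n_b}$ are square integrable in $(\eta,t)$, which proves the claim. ∎

## References

[1] N. Metropolis, A. Rosenbluth, M. Rosenbluth, A. Teller and E. Teller. Equation of state calculations by fast computing machines. *J. Chem. Phys.* 21, 1953.

[2] A. A. Barker. Monte Carlo calculations of the radial distribution functions for a proton–electron plasma. *Aust. J. Phys.* 18, 1965.

[3] L. Li, Z. Wang and L. Zhang. A generative sampler for distributions with possible discrete parameter based on reversibility. arXiv:2603.09251.

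[4] I. Sutskever and T. Tieleman. On the convergence properties of contrastive divergence. *AISTATS*, 2010.

[5] L. T. Franz, S. Hoffmann, T. Weiland, B. Schölkopf and G. Martius. Drifting fields are not conservative. arXiv:2604.06333.

[6] Q. Liu and D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. *NeurIPS*, 2016.

[7] Q. Liu. Stein variational gradient descent as gradient flow. *NeurIPS*, 2017.

[8] J. Lu, Y. Lu and J. Nolen. Scaling limit of the Stein variational gradient descent: the mean field regime. *SIAM J. Math. Anal.* 51, 2019.

[9] S. Banerjee, K. Balasubramanian and P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. arXiv:2409.08469.

[10] Z. Liu, S. Ghosh, Y. Lu and T. Nowicki. Improved analysis of Stein variational gradient descent. arXiv:2612.41400.

[11] K. Balasubramanian. Finite-particle convergence rates for conservative and non-conservative drifting models. arXiv:2605.22795.

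[12] J. Han and Q. Liu. Stein variational gradient descent without gradient. *ICML*, 2018.

[13] D. Wang, Z. Tang, C. Bajaj and Q. Liu. Stein variational gradient descent with matrix-valued kernels. *NeurIPS*, 2019.

[14] C. Stein. *Approximate Computation of Expectations.* Institute of Mathematical Statistics, 1986.

[15] Y. Feng, D. Wang and Q. Liu. Learning to draw samples with amortized Stein variational gradient descent. *UAI*, 2017.

[16] A. Korba, P.-C. Aubin-Frankowski, S. Majewski and P. Ablin. Kernel Stein discrepancy descent. *ICML*, 2021.
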